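\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cO}{\mathcal O}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\eps}{\varepsilon}
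\newcommand{\dd}{\,\mathrm d}
\newcommand{\lde}{\lambda(\mathrm de)}
\newcommand{\br}[1]{\langle #1\rangle}

\title{Viscosity Solutions of Hamilton--Jacobi--Bellman
Integro-Differential Equations with Superlinear
Non-Lipschitz Running Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the Hamilton--Jacobi--Bellman (HJB) integro-differential equation
of a recursive control problem with jumps. The forward coefficients are
Lipschitz and may degenerate, and the control set is compact. The generator is
monotone in the backward variable and nondecreasing in the jump variable $k$.
For bounded data, we prove a comparison principle and identify the value
function as the unique bounded viscosity solution for a class of non-convex,
non-Lipschitz generators that may grow quadratically in the Brownian variable
and like $|k|^\nu$ in $k$. Here $\nu\ge2$ is conjugate to an integrability
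exponent of the jump weight. The increments of the generator are controlled by
a rescaled concave modulus satisfying Osgood's condition, and uniqueness can
fail for every concave modulus violating this condition. Comparison and the
characterization of the value function extend to data of polynomial growth if
the superlinear part of the increments is confined to a bounded set of states
or, for the linear modulus, carries a weight of sufficient polynomial decay. No
uniform bound on the jump amplitudes is needed for these results. We recover
the existence and uniqueness theorem of Wu and Zhang for uniformly continuous
generators as a special case.
\end{abstract}

\section{Introduction}

When a jump-diffusion is controlled and its cost is evaluated by a backward
stochastic differential equation (BSDE), the value function is expected to
solve an HJB equation with two nonlocal terms:
\begin{equation}\label{hjb}
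\partial_tu+\sup_{v\in U}\bigl\{\cA u+\cB u
 +f(t,x,u,\sigma^\top Du,\cC u,v)\bigr\}=0
 \quad\text{in }[0,T)\times\R^n,
\end{equation}
with $u(T,\cdot)=h$. Here $b,\sigma,\gamma$ are evaluated at $(t,x,v)$, and
\begin{align*}
\cA u&=\tfrac12\tr(\sigma\sigma^\top D^2u)+b\cdot Du,\\
\cB u&=\int_E\bigl[u(t,x+\gamma(e))-u(t,x)-Du(t,x)\cdot\gamma(e)\bigr]\lde,\\
\cC u&=\int_E\bigl[u(t,x+\gamma(e))-u(t,x)\bigr]\ell(t,e)\lde .
\end{align*}
We ask how irregular the generator $f(t,x,y,z,k,v)$ can be in $q=(z,k)$, and
how fast it can grow, while \eqref{hjb} still characterizes the value function.

The link between BSDEs with jumps and viscosity solutions is due to Barles,
Buckdahn and Pardoux \cite{BBP}, and the control problem with a Lipschitz
generator was solved by Li and Peng \cite{LP}. In the Brownian setting, Jia
\cite{Jia} proved uniqueness for generators uniformly continuous in $z$, and
non-Lipschitz recursive control was developed in \cite{PZ,ZDP}. The work
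closest to ours is that of Wu and Zhang \cite{WZ}. They take $h$ Lipschitz and
$f$ monotone with polynomial growth in $y$, nondecreasing in $k$, and uniformly
continuous in $(x,z,k,v)$. They prove that the value function solves
\eqref{hjb}. When the jump amplitudes are uniformly bounded, they also prove
uniqueness in a growth class $\Gamma$, recalled in Section~\ref{s:unique}.
Uniform continuity forces $f$ to grow at most linearly in $q$. The recent
results on infinite-horizon games \cite{LWW} and on non-monotone systems
\cite{HSW} concern Lipschitz generators.

A second line of research treats quadratic growth in $z$. For bounded solutions
without jumps, Kobylanski \cite{Kob} proved uniqueness for the BSDE and the
semilinear equation under hypotheses that include $|\partial_zf|\le C(1+|z|)$.
See \cite{BR} for further non-convex results, \cite{KPZ} for quadratic BSDEs
with jumps, and \cite{FHT} for a survey. Unbounded solutions are usually handled
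through convexity \cite{BH08,DL}, which has been relaxed to allow certain
uniformly continuous perturbations \cite{WZF}. Papi \cite{Papi} proved
comparison for local degenerate equations with quadratic gradient terms under an
Osgood-type assumption and compatibility conditions with the diffusion.

In this paper uniform continuity in $q$ is replaced by
\begin{equation}\label{main}
|f(t,x,y,q,v)-f(t,x,y,q',v)|\le\varpi\bigl(|q-q'|+\alpha(x)\cD(q,q')\bigr).
\end{equation}
The function $\varpi$ is an arbitrary modulus of at most linear growth,
$\alpha$ is a weight, and
\begin{equation}\label{defD}
\begin{gathered}
\cD(q,q')=Q^{1/2}|z-z'|+Q^{1-1/\nu}|k-k'|+S^2\rho\Bigl(\frac{|z-z'|}{S}\Bigr),\\
\cE(q)=|z|^2+|k|^\nu,\qquad Q=1+\cE(q)+\cE(q'),\qquad S=1+|z|+|z'|.
\end{gathered}
\end{equation}
We require $\sup_t\ell(t,\cdot)\in L^{\nu/(\nu-1)}(\lambda)$, which is automatic
for $\nu=2$. The concave modulus $\rho$ must satisfy Osgood's condition
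\begin{equation}\label{osgood}
\int_0^1\frac{\dd r}{\rho(r)}=\infty .
\end{equation}
The case $\alpha=0$ covers \cite{WZ}. For bounded data we may take $\alpha=1$,
which admits, for example,
\[
f=z_1^2-z_2^2+\bigl|\sin|z|^2\bigr|^{1/2}+k|k|^{\nu-1}+k^{1/3}.
\]
One may add any positively $2$-homogeneous function of $z$ with modulus $\rho$
on the unit sphere. If $\lambda$ is a stable measure of order $a\in(1,2)$ and
$\ell=1\wedge|e|$, every $\nu\in[2,a/(a-1))$ is allowed. If $a\le1$, every
$\nu\ge2$ is allowed. Thus the growth in the nonlocal term can be
superquadratic.

The first difficulty is that such generators are not uniform limits of
Lipschitz ones, so the approximation argument of \cite{WZ} does not apply. We
replace a supersolution $u$ by $u+\Phi(u)+\psi$, where $\Phi$ is concave and
$\Phi''$ is a weighted multiple of $-\rho(\Phi')$. Condition \eqref{osgood}
allows $\Phi'$ to be both positive and arbitrarily small. Concavity produces a
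gain in the Brownian variable and in the $L^2(\lambda)$-norm of the jumps of
$u$, and the latter absorbs $|k|^\nu$. Nonlinear changes of the unknown are a
classical device for local equations \cite{BM,BB,Kob}. The one constructed here
serves for both the nonlocal equation and the BSDE.

The second difficulty is that our BSDE approximations come with no uniformity
in the control. We identify their limit with the value function by a
Perron-type argument on attainable costs, in the spirit of \cite{BS}.

Our main result is Theorem~\ref{t:value}: under Assumption~\ref{ass}, the value
function is the unique viscosity solution having the growth of the data. For
unbounded data we assume either that $\alpha$ has bounded support, or that
$\rho(r)=r$ and $\alpha$ decays at a specified polynomial rate. The jump
amplitudes may grow linearly in $x$, and $h$ is only continuous.
Theorem~\ref{t:classes} enlarges the uniqueness class when $f(t,x,0,q,v)$ grows
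linearly in $q$, and thereby recovers the uniqueness theorem of \cite{WZ}.
Theorem~\ref{t:sharp} shows that, for bounded data, \eqref{osgood} is necessary
as well as sufficient. We do not claim that the range of $\nu$ or the decay rate
of $\alpha$ is optimal. Unlike \cite{Kob}, we keep the monotonicity constant in
$y$ independent of $z$.

Section~\ref{s:pre} contains the assumptions, the change of unknown and the
well-posedness of the BSDE. Section~\ref{s:hjb} proves comparison for
\eqref{hjb}, and Section~\ref{s:value} treats the value function.
Section~\ref{s:unique} deals with larger growth classes and with the necessity
of \eqref{osgood}.

\section{Preliminaries}\label{s:pre}

Let $W$ be a $d$-dimensional Brownian motion. Let $\mu$ be an independent
Poisson random measure on $\R_+\times E$, where $E=\R^{d_e}\setminus\{0\}$, with
L\'evy measure $\lambda$ satisfying $\int_E(1\wedge|e|^2)\lde<\infty$. We denote
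the compensated measure by $\tilde\mu$, the augmented natural filtration by
$(\cF_t)$, and the norm of $L^2(\lambda)$ by $\|\cdot\|$. The control set $U$ is
a nonempty compact subset of a Euclidean space, and $\cU_{t,T}$ is the set of
$U$-valued predictable processes on $[t,T]$. An \emph{initial condition}
$(t,\xi)$ consists of a time $t$ and an $\cF_t$-measurable vector $\xi$ having
moments of all orders. For $v\in\cU_{t,T}$ we consider
\begin{align}
X_s&=\xi+\int_t^sb(r,X_r,v_r)\dd r+\int_t^s\sigma(r,X_r,v_r)\dd W_r
 +\int_t^s\!\!\int_E\gamma(r,X_{r-},v_r,e)\tilde\mu(\mathrm dr,\mathrm de),\notag\\
Y_s&=h(X_T)+\int_s^Tf\Bigl(r,X_r,Y_r,Z_r,\int_EK_r(e)\ell(r,e)\lde,v_r\Bigr)\dd r
 \label{bsde}\\
&\qquad-\int_s^TZ_r\cdot\mathrm dW_r
 -\int_s^T\!\!\int_EK_r(e)\tilde\mu(\mathrm dr,\mathrm de).\notag
\end{align}

Fix $\nu\in[2,\infty)$, $m\ge p\ge0$ and $\alpha:\R^n\to[0,1]$. Fix also a
continuous, concave, nondecreasing function $\rho:\R_+\to\R_+$ with $\rho(0)=0$,
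normalized by $\rho(1)=1$. Put
\[
\br x=(1+|x|^2)^{1/2},\qquad \chi=\br x^m,\qquad
\cO_M=\{(t,x,y):0\le t\le T,\ |y|\le M\br x^p\}.
\]

\begin{assumption}\label{ass}
There are constants $L\ge1$ and $\kappa\in\R$ for which the following hold.
\begin{enumerate}[label=(H\arabic*)]
\item The functions $b,\sigma,\gamma,\ell$ are measurable and continuous in $t$.
The functions $b,\sigma$ and $\gamma/(1\wedge|e|)$ are $L$-Lipschitz in $(x,v)$
and bounded by $L\br x$. Moreover, $0\le\ell\le L(1\wedge|e|)$ and
$\bar\ell:=\sup_t\ell(t,\cdot)\in L^{\nu/(\nu-1)}(\lambda)$.
\item The functions $h$ and $f$ are continuous, $f$ is nondecreasing in $k$,
$f-\kappa y$ is nonincreasing in $y$, and
$|h(x)|+|f(t,x,0,0,0,v)|\le L\br x^p$.
\item For each $M$ there is a constant $C_M$ such that
$|f(t,x,y,0,0,v)|\le C_M\chi$ on $\cO_M\times U$. For each $M$, inequality
\eqref{main} holds on $\cO_M$, for all $q,q',v$, with a continuous nondecreasing
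function $\varpi=\varpi_M$ of at most linear growth such that $\varpi(0)=0$.
\item On every bounded set of $(t,x,y)$, the functions
$(t,x,y)\mapsto f(t,x,y,q,v)/(1+\cE(q))$, indexed by $(q,v)$, are
equicontinuous.
\item Condition \eqref{osgood} holds, together with one of the following:
\begin{enumerate}[label=(\alph*)]
\item $p=m=0$ and $\alpha\equiv1$;
\item $p<m$, $\rho(r)=r$, and $\alpha(x)\br x^{m(\nu-1)}\to0$ as $|x|\to\infty$;
\item $p<m$ and $\alpha$ has bounded support.
\end{enumerate}
\end{enumerate}
\end{assumption}

\begin{remark}\label{r:WZ}
If $f=o(\cE(q))$ as $|q|\to\infty$, locally uniformly in the other variables,
then (H4) follows from continuity. Hence \cite[Assumption~2.1]{WZ} implies
Assumption~\ref{ass} with $\nu=2$, $\alpha=0$, $\rho(r)=r$, $p=1$ and $m=p_0+1$,
where $p_0$ is the exponent of growth in $y$ used there.
\end{remark}

Concavity gives the following facts, which we use freely. The function $\rho$ is
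subadditive, and $\rho(r)\ge r$ on $[0,1]$. We have $\rho(cr)\le c\rho(r)$ for
$c\ge1$ and $c\rho(r)\le\rho(cr)$ for $c\le1$. The map $S\mapsto S^2\rho(r/S)$
is nondecreasing. Note also that $\alpha\le C\chi^{1-\nu}\le C/\chi$ in all three
cases of (H5).

\begin{lemma}[Increments of the generator]\label{l:incr}
Assume \textup{(H3)}, fix $M$, and write $f(q)=f(t,x,y,q,v)$ for
$(t,x,y)\in\cO_M$. For each $\delta>0$ there is a constant $A$ such that, for all
$\theta\in(0,1]$,
\begin{equation}\label{incr}
\begin{split}
|f(q)-f(q')|\le{}&\delta+A|q-q'|
+A\alpha\rho(\theta)\Bigl(1+|z|^2+\Bigl|\frac{z-z'}\theta\Bigr|^2\Bigr)\\
&+A\alpha\theta\Bigl(|k|^\nu+\Bigl|\frac{k-k'}\theta\Bigr|^\nu\Bigr).
\end{split}
\end{equation}
Consequently, for each $a>0$,
\begin{align}
|f(q)-f(0)|&\le C\bigl(1+|q|+\alpha\cE(q)\bigr),\label{growth}\\
|f(q)-f(q')|&\le a\bigl(1+\cE(q)\bigr)+C_a\cE(q-q').\label{local}
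\end{align}
\end{lemma}

\begin{proof}
We have $\varpi(r)\le\delta+C_\delta r$ and
$\rho(r)\le\rho(\theta)(1+r^2/\theta^2)$. Young's inequality gives
\[
Q^{1/2}|z-z'|+Q^{1-1/\nu}|k-k'|
\le2\theta Q+\theta\Bigl|\frac{z-z'}\theta\Bigr|^2
+\theta\Bigl|\frac{k-k'}\theta\Bigr|^\nu .
\]
Since $Q\le C(1+\cE(q)+\cE(q-q'))$ and $S^2\le C(1+|z|^2+|z-z'|^2)$, we obtain
\eqref{incr}. Taking $\theta=1$ and $q'=0$ gives \eqref{growth}. For
\eqref{local}, take $\delta$ small and then $\theta$ small, and use
$A|q-q'|\le\delta+C\cE(q-q')$.
\end{proof}

Multiplying the unknowns by $e^{\kappa t}$ replaces $f$ by
$e^{\kappa t}f(t,x,e^{-\kappa t}y,e^{-\kappa t}q,v)-\kappa y$. This preserves
Assumption~\ref{ass}; for (H4), use \eqref{local}. In the proofs we therefore
assume that \emph{$f$ is nonincreasing in $y$}. Assumption~\ref{ass} is in force
from now on, except in Theorem~\ref{t:sharp}.

\begin{lemma}[The jump variable]\label{l:jump}
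Let $K\in L^2(\lambda)$ with $|K|\le N$, and let $k=\int_EK(e)\ell(t,e)\lde$.
Then, for each $\eta>0$,
\[
|k|^\nu\le CN^{\nu-2}\|K\|^2,\qquad
|k|^\nu\le\eta N^{\nu-2}\|K\|^2+C_\eta N^\nu ,
\]
with constants independent of $t,N,K$.
\end{lemma}

\begin{proof}
The first bound follows from H\"older's inequality and
$\int|K|^\nu\dd\lambda\le N^{\nu-2}\|K\|^2$. For the second, apply the same
argument on $\{|e|<r\}$, where the $L^{\nu/(\nu-1)}$-norm of $\bar\ell$ tends to
zero with $r$. The rest of $k$ is bounded by $NL\lambda(\{|e|\ge r\})$.
\end{proof}

We abbreviate
\[
\cL\varphi=\partial_t\varphi+\cA\varphi+\cB\varphi,\qquad
\cQ\varphi=(\sigma^\top D\varphi,\cC\varphi).
\]
For $\varphi\in C^{1,2}$ these are continuous functions of $(t,x,v)$. No growth
condition on $\varphi$ is needed, because $\br{x+\gamma}\le(1+L)\br x$.

Fix a smooth function $\Lambda:\R^n\to[0,1]$ that equals $0$ for $|x|\le1$ and
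$1$ for $|x|\ge2$. For $a>0$ and $R\ge1$, set
$\zeta_{a,R}(x)=\br x^a\Lambda(x/R)+\br{2R}^a\ge\br x^a$. Then, with $C$
independent of $R$,
\begin{equation}\label{zeta}
|\cL\zeta_{a,R}|+|\cQ\zeta_{a,R}|\le C\br x^a,\qquad
\cQ\zeta_{a,R}=0\quad\text{if }\br x\le R/(1+L).
\end{equation}
Indeed, $|D^j\zeta_{a,R}|\le C\br x^{a-j}$ for $j=1,2$. When $L|e|\le1/2$, the
function $\br{\cdot}$ is comparable to $\br x$ on the segment from $x$ to
$x+\gamma$, and Taylor's formula applies. The remaining $e$ form a set of finite
measure. The same argument gives the first bound in \eqref{zeta} for $\br x^a$.
It also shows that $\cL\log\br x$, $|\sigma^\top D\log\br x|$ and
$\cC\log\br x$ are bounded from above.

\begin{lemma}[Barrier]\label{l:barrier}
For each $M\ge L$ there is a smooth function $\Xi$, nonincreasing in $t$, such
that $M\br x^p\le\Xi\le C\br x^p$ and
\[
\cL\Xi+|f(t,x,0,\pm\cQ\Xi,v)|\le0\qquad\text{for all }(t,x,v).
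\]
\end{lemma}

\begin{proof}
If $p=0$, take $\Xi=M+L(T-t)$. Otherwise take
$\Xi=Me^{\beta(T-t)}\zeta_{p,R}$. By \eqref{growth} and \eqref{zeta}, the
left-hand side is at most $(C-\beta)\Xi+C\alpha\cE(\cQ\Xi)$, where $C$ is
independent of $\beta$ and $R$. Take $\beta=2C$. By \eqref{zeta} and (H5)(b) or
(c), we have $\alpha\cE(\cQ\Xi)\le\Xi$ once $R$ is large.
\end{proof}

The next lemma is the basis of both uniqueness proofs.

\begin{lemma}[Change of unknown]\label{l:key}
Let $M\ge1$, $\delta>0$ and $x_0\in\R^n$. There are a concave function
$\Phi\in C^2(\R)$ with $0<\Phi'\le1$ and a smooth function $\psi(t,x)$ such that
$\Psi(t,x,y)=\Phi(y)+\psi(t,x)$ has the following properties.
\begin{enumerate}[label=\textup{(\roman*)}]
\item On $\cO_M$ we have $\Psi\ge0$ and $\Psi(t,x_0,y)\le(3T+1)\delta$, and
$\Psi/\br x^p\to\infty$ uniformly as $|x|\to\infty$.
\item Let $(t,x,y)\in\cO_M$, $v\in U$, $z\in\R^d$ and $K\in L^2(\lambda)$, with
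$(t,x+\gamma(e),y+K(e))\in\cO_M$ for a.e.\ $e$. Put $\theta=\Phi'(y)$ and
\begin{gather*}
\tilde y=y+\Psi(t,x,y),\qquad \tilde z=(1+\theta)z+\sigma^\top D\psi,\\
\tilde K=K+\Psi(t,x+\gamma,y+K)-\Psi(t,x,y),\\
q=\Bigl(z,\int K\ell\dd\lambda\Bigr),\qquad
\tilde q=\Bigl(\tilde z,\int\tilde K\ell\dd\lambda\Bigr),\\
J=-\tfrac12\Phi''(y)|z|^2+\int\bigl[\Phi(y)+\theta K-\Phi(y+K)\bigr]\dd\lambda .
\end{gather*}
For each $R$ there is $c_R>0$ such that, for all such data with $|x|\le R$,
\begin{equation}\label{key}
\cL\psi-J-(1+\theta)f(t,x,y,q,v)+f(t,x,\tilde y,\tilde q,v)
\le-c_R\bigl(1+|\tilde z|^2+\|\tilde K\|^2\bigr).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: the error in the generator.} Suppose for now that $\Phi$ is any
concave $C^2$ function with $0<\eps_0\le\Phi'\le\eps\le1$, and that $\Psi\ge0$ on
$\cO_M$. We omit $(t,x,v)$ from the notation. Set
\[
q_\psi=\bigl(\sigma^\top D\psi,(\cC\psi)^+\bigr),\qquad g=|q_\psi|,\qquad
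P=\rho(\eps_0)\eps_0^{-2}g^2+\eps_0^{1-\nu}g^\nu .
\]
By concavity and $\ell\ge0$, we have $\tilde k\le(1+\theta)k+(\cC\psi)^+$. The
two monotonicity properties of $f$ then give
$f(\tilde y,\tilde q)\le f(y,(1+\theta)q+q_\psi)$. Apply \eqref{incr} with
$q'=(1+\theta)q+q_\psi$, and bound $\theta|f(y,q)|$ by (H3) and \eqref{growth}.
Using $|z|\le\chi+|z|^2/\chi$, $|k|\le\chi+\chi^{1-\nu}|k|^\nu$ and
$\alpha\le C\chi^{1-\nu}$, we obtain
\begin{equation}\label{err}
\begin{split}
I&:=f(\tilde y,\tilde q)-(1+\theta)f(y,q)\\
&\le\delta+A_1\Bigl[\rho(\eps)\chi+g+\alpha P
+\frac{\rho(\theta)|z|^2}{\chi}+\theta\chi^{1-\nu}|k|^\nu\Bigr].
\end{split}
\end{equation}
The constant $A_1$ depends on $\delta$ and $M$, but not on
$\Phi,\psi,\eps,\eps_0$.

\emph{Step 2: the choice of $\Phi$.} Put $M'=M(1+L)^p$, so that $y$ and $y+K$
belong to $\mathcal I_x=[-M'\br x^p,M'\br x^p]$. Let
$\omega(y)=1\wedge(M'/|y|)^a$, where $a=m/p$ if $p>0$ and $a=2$ if $p=0$. Then
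$\omega$ is continuous and integrable, and $\omega\ge1/\chi$ on $\mathcal I_x$.
Set $B=2A_1+2$. For $\eps\in(0,1]$, define $\Phi$ by $\Phi(0)=0$ and
\[
\int_{\Phi'(y)}^{\eps}\frac{\dd r}{\rho(r)}=B\int_{-\infty}^y\omega(r)\dd r .
\]
By \eqref{osgood}, this is possible for all $y$, and
$\eps_0:=\Phi'(+\infty)>0$. We have $\Phi''=-B\omega\rho(\Phi')$. In particular,
$(\log\Phi')'\le-1/\chi$ on $\mathcal I_x$. Since $|K|\le2M'\chi$, it follows for
either sign of $K$ that
\[
\Phi(y)+\theta K-\Phi(y+K)\ge\theta\int_0^K(1-e^{-r/\chi})\dd r
\ge\frac{2c_0\theta K^2}{\chi},\qquad c_0=\tfrac14e^{-2M'} .
\]
Thus $\chi J\ge(A_1+1)\rho(\theta)|z|^2+2c_0\theta\|K\|^2$. Lemma~\ref{l:jump},
with $N=2M'\chi$, gives
\[
A_1\chi^{1-\nu}|k|^\nu\le c_0\|K\|^2/\chi+C\chi .
\]
Inserting these bounds in \eqref{err}, we get
\begin{equation}\label{gain}
I-J\le\delta+A_2\bigl(\rho(\eps)\chi+g+\alpha P\bigr)
-\frac{c_0\eps_0}{\chi}\bigl(|z|^2+\|K\|^2\bigr),
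\end{equation}
where $A_2$ is independent of $\eps$ and $\psi$.

\emph{Step 3: the choice of $\psi$.} We arrange that (i) holds and that
\begin{equation}\label{psi}
\cL\psi+A_2\bigl(\rho(\eps)\chi+g+\alpha P\bigr)\le-2\delta .
\end{equation}
Note that $|\Phi(y)|\le\eps M\br x^p$ on $\cO_M$.

In case (a), take $\psi=3\delta(T-t)+M\eps+\eta\log\br x$. Then
$\cL\psi\le-3\delta+C\eta$ and $g\le C\eta$. Both requirements hold if we choose
first $\eps$ and then $\eta>0$ sufficiently small.

In cases (b) and (c), take
\[
\psi=3\delta(T-t)+M\rho(\eps)e^{\beta(T-t)}\zeta_{m,R_0}.
\]
By \eqref{zeta}, we can fix $\beta$, independently of $\eps$ and $R_0$, so that
$\cL\psi+A_2(\rho(\eps)\chi+2g)\le-3\delta$. It remains to ensure that
$\alpha P\le g$. In case (c), $\alpha g=0$ if $R_0$ is large. In case (b),
$\eps/\eps_0=\exp(B\int\omega)$ does not depend on $\eps$. Hence
\[
g/\eps_0\le C\chi\mathbf 1_{\{\br x>R_0/(1+L)\}},\qquad
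\alpha P=g\,\alpha\bigl[g/\eps_0+(g/\eps_0)^{\nu-1}\bigr]\le g
\]
if $R_0$ is large. In both cases $R_0$ is independent of $\eps$. Since $m>p$ and
$\rho(\eps)\ge\eps$, property (i) holds for small $\eps$.

By \eqref{gain} and \eqref{psi}, the left-hand side of \eqref{key} is at most
$-\delta-c_0\eps_0(|z|^2+\|K\|^2)/\chi$. For $|x|\le R$ we have
$|\tilde z|\le2|z|+C_R$ and $\|\tilde K\|\le2\|K\|+C_R$. This proves (ii).
\end{proof}

We next introduce Lipschitz approximations, combining the inf-convolution of
\cite{LSM} with a double truncation as in \cite{BH06}. For a continuous function
$g\ge0$, let
\[
I_jg(w)=\inf_{w'}\bigl\{g(w')\wedge j+j|w-w'|\bigr\},
\]
where $w$ stands for all the variables of $g$. Then $0\le I_jg\uparrow g$
locally uniformly. Set
\[
f^{ij}=I_i(f^+)-I_j(f^-),\qquad h^{ij}=I_i(h^+)-I_j(h^-).
\]
These functions are bounded and Lipschitz. They increase with $i$, decrease with
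$j$, and converge locally uniformly to $f$ and $h$. Moreover, $|f^{ij}|\le|f|$
and $|h^{ij}|\le|h|$, and $f^{ij}$ is nonincreasing in $y$ and nondecreasing in
$k$.

For such data we use the following results of Li and Peng \cite{LP}, in the form
given in \cite[Lemma~2.7, Section~3 and Theorem~4.9]{WZ}.
\begin{enumerate}[label=(L\arabic*)]
\item The BSDE has a unique square-integrable solution
$(Y^{ij},Z^{ij},K^{ij})$. The comparison theorem holds: if the terminal values
are ordered, and the generators are ordered along one of the two solutions, then
the solutions are ordered.
\item The value function $u^{ij}(t,x)=\esssup_vY_t^{ij;t,x,v}$ is deterministic
and continuous. It is a viscosity solution of \eqref{hjb} with data
$(f^{ij},h^{ij})$, in the sense of Definition~\ref{d:visc}.
\item For each initial condition and control,
$Y_t^{ij;t,\xi,v}\le u^{ij}(t,\xi)$. Equality holds if $U$ is a singleton.
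\end{enumerate}
Let $\Xi$ be given by Lemma~\ref{l:barrier} with $M=L$. Applying It\^o's formula
to $\pm\Xi(s,X_s)$ and using (L1), we get
\begin{equation}\label{apriori}
|Y^{ij}_s|\le\Xi(s,X_s),\qquad |u^{ij}|\le\Xi .
\end{equation}

By a \emph{solution} of \eqref{bsde} we mean a triple satisfying that equation
such that $Y$ is adapted and c\`adl\`ag, $|Y_s|\le M\br{X_s}^p$ for some constant
$M$, and $Z,K$ are predictable with $\int_t^T(|Z_s|^2+\|K_s\|^2)\dd s<\infty$
a.s. For a solution,
\begin{equation}\label{afterjump}
\bigl(s,X_{s-}+\gamma(s,X_{s-},v_s,e),Y_{s-}+K_s(e)\bigr)\in\cO_M
\qquad\mathrm d\mathbb P\otimes\mathrm ds\otimes\lambda\text{-a.e.}
\end{equation}
Indeed, the predictable set on which this fails is not charged by $\mu$, and
hence not by its compensator.

\begin{theorem}[Well-posedness of the BSDE]\label{t:bsde}
Under Assumption~\ref{ass}, equation \eqref{bsde} has a unique solution for each
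initial condition $(t,\xi)$ and each $v\in\cU_{t,T}$. Its first component is
$Y^{t,\xi,v}=\lim_j\lim_iY^{ij}$, and $|Y_s^{t,\xi,v}|\le\Xi(s,X_s)$.
\end{theorem}

\begin{proof}
\emph{Uniqueness.} Let $(Y^1,Z^1,K^1)$ and $(Y^2,Z^2,K^2)$ be solutions with a
common constant $M$. Take $\Psi$ from Lemma~\ref{l:key} and set
$\tilde Y=Y^2+\Psi(s,X,Y^2)$. By It\^o's formula, $\tilde Y$ has the integrands
$\tilde Z,\tilde K$ defined in that lemma and the drift
$\cL\psi-J-(1+\theta)f(Y^2,q^2)$. Put $\hat Y=Y^1-\tilde Y$,
$\hat Z=Z^1-\tilde Z$ and $\hat K=K^1-\tilde K$. By Lemma~\ref{l:key}(i),
$\hat Y_T\le0$, and there is $R$ such that $\hat Y>0$ implies $|X|\le R$. In
particular, $\hat Y$ is bounded from above.

On $\{\hat Y>0\}$, the quantities $\tilde Y,\tilde K,\hat K$ are bounded, by
\eqref{afterjump}. On this set, monotonicity, \eqref{local} and
Lemma~\ref{l:jump} give
\begin{align*}
f(Y^1,q^1)&\le f(\tilde Y,Z^1,k^1\vee\tilde k)\\
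&\le f(\tilde Y,\tilde q)+c_R(1+|\tilde Z|^2+\|\tilde K\|^2)
+C(|\hat Z|^2+\|\hat K^+\|^2).
\end{align*}
By \eqref{key}, the drift of $\hat Y$ is therefore at least
$-C(|\hat Z|^2+\|\hat K^+\|^2)$ on $\{\hat Y>0\}$.

Let $G(r)=e^{Nr}-1-Nr-N^2r^2/2$ for $r>0$, and $G(r)=0$ otherwise. This function
is convex and $C^2$, its second derivative is nondecreasing, and $G''\ge NG'$.
The drift of $G(\hat Y)$ is thus at least
\[
\bigl(\tfrac12G''-CG'\bigr)(\hat Y)\,\bigl(|\hat Z|^2+\|\hat K^+\|^2\bigr),
\]
which is nonnegative for $N\ge2C$. Hence $G(\hat Y)$ is a bounded nonnegative
submartingale with terminal value zero, and $Y^1\le Y^2+\Psi(s,X,Y^2)$.

In Step~3 of Lemma~\ref{l:key}, the bound $\Psi\le(3T+1)\delta$ can be obtained
on any prescribed bounded set of $x$, by decreasing $\eps$ and $\eta$. Letting
this set grow and $\delta\downarrow0$ gives $Y^1\le Y^2$. By symmetry $Y^1=Y^2$,
and then the integrands agree as well.

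\emph{Existence.} We adapt the monotone stability argument of \cite{Kob}. Let
$(Y^i,Z^i,K^i)$ be solutions for continuous data $(g^i,h^i)$ that converge
locally uniformly. Assume that $|g^i|\le|f|$, that $|Y^i|\le\Xi(s,X)$, and that
$Y^i$ converges monotonically to $Y$. We claim that $Y$ is the first component
of a solution for the limiting data. Applying the claim first in $i$ and then in
$j$ proves the theorem.

Fix $R$, and work on the event $\{|\xi|<R\}$ up to the time
$\tau=\inf\{s\ge t:|X_s|\ge R\}\wedge T$. There we have $|Y^i|\le C_R$, including
at time $\tau$. By \eqref{growth} and Lemma~\ref{l:jump}, the generator along the
$i$th solution is bounded in absolute value by
$C_\eta+C(|Z^i|^2+\eta\|K^i\|^2)$, with $C$ independent of $\eta>0$. Now let
$G(r)=e^{Nr}-1-Nr$. Choose $N\ge1$ large and then $\eta$ small, so that
\[
\tfrac12G''-8CG'\ge\tfrac14,\qquad \tfrac12-8C\eta G'\ge\tfrac14
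\qquad\text{on }[0,2C_R].
\]
On this interval $G''\ge1$. It\^o's formula for $G(Y^i+C_R)$, with localization,
bounds $\E\int_t^\tau(|Z^i|^2+\|K^i\|^2)\dd s$ uniformly in $i$. Let $(Z,K)$ be a
weak limit along a subsequence.

For $j>i$, the difference $Y^i-Y^j$ has a fixed sign. Apply It\^o's formula to
$G(\Delta)$, where $\Delta=|Y^i-Y^j|$. Use
\[
|Z^i|^2+|Z^j|^2\le3|Z^i-Z^j|^2+5|Z^i-Z|^2+5|Z|^2
\]
and the same inequality for $K$. This gives
\begin{multline*}
\E\int_t^\tau\Bigl[(\tfrac12G''-3CG')(\Delta)|Z^i-Z^j|^2
+(\tfrac12-3C\eta G'(\Delta))\|K^i-K^j\|^2\Bigr]\dd s\\
\le\E G(\Delta_\tau)+\E\int_t^\tau G'(\Delta)
\Bigl[5C\bigl(|Z^i-Z|^2+\eta\|K^i-K\|^2\bigr)+H\Bigr]\dd s,
\end{multline*}
where $H=2C_\eta+5C(|Z|^2+\eta\|K\|^2)$ is integrable. Let $j\to\infty$ along the
subsequence. The weights converge boundedly and pointwise, so weak lower
semicontinuity yields
\[
\tfrac14\E\int_t^\tau\bigl(|Z^i-Z|^2+\|K^i-K\|^2\bigr)\dd s
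\le\E G(|Y^i_\tau-Y_\tau|)+\E\int_t^\tau G'(|Y^i-Y|)H\dd s .
\]
The right-hand side tends to zero, since $G(0)=G'(0)=0$. The generators along
the solutions therefore converge in measure and are uniformly integrable, and
the stochastic integrals converge uniformly in $L^2$. Thus $Y$ is c\`adl\`ag and
solves the limiting equation on $[t,\tau]$. Almost surely, $|\xi|<R$ and
$\tau=T$ for all large $R$, which proves the claim.
\end{proof}

\section{Hamilton--Jacobi--Bellman integro-differential equation}\label{s:hjb}

\begin{definition}\label{d:visc}
A locally bounded upper semicontinuous function $u$ on $[0,T]\times\R^n$ is a
\emph{viscosity subsolution} of \eqref{hjb} if
\[
\sup_{v\in U}\bigl\{\cL\varphi+f(t,x,u(t,x),\cQ\varphi,v)\bigr\}\ge0
\]
whenever $\varphi\in C^{1,2}$ and $u-\varphi$ has a global maximum at
$(t,x)\in[0,T)\times\R^n$. A \emph{supersolution} is defined with lower
semicontinuity, minima and the reverse inequality. A \emph{viscosity solution} is
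a function that is both and satisfies $u(T,\cdot)=h$.
\end{definition}

For solutions this is \cite[Definition~4.1]{WZ}. By monotonicity in $k$,
classical subsolutions and supersolutions are viscosity ones.

At a contact point, the nonlocal terms can be evaluated on $u$ itself. This
principle is well known; see for instance \cite{CS}. We prove the version that we
need. Given $(t,x,v)$, write $K(e)=u(t,x+\gamma(e))-u(t,x)$ and
\[
\cL[\varphi,u]=\partial_t\varphi+\cA\varphi+\int(K-D\varphi\cdot\gamma)\dd\lambda,
\qquad
\cQ[\varphi,u]=\Bigl(\sigma^\top D\varphi,\int K\ell\dd\lambda\Bigr).
\]

\begin{lemma}\label{l:point}
Let $u$ be a subsolution. Let a $C^2$ function $\varphi$ touch $u$ from above at
$(t,x)$, with $t<T$, in a relative neighborhood of this point. Then, for some
$v\in U$, we have $K-D\varphi\cdot\gamma\in L^1(\lambda)$, $K\in L^2(\lambda)$ and
\[
\cL[\varphi,u]+f(t,x,u(t,x),\cQ[\varphi,u],v)\ge0 .
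\]
For a supersolution touched from below, the same integrability and the reverse
inequality hold for every $v\in U$.
\end{lemma}

\begin{proof}
Take smooth functions $g_j\downarrow u$. By Dini's theorem and relabeling, we may
assume that $g_j\le\varphi+j^{-2}$ on a fixed compact neighborhood of $(t,x)$. Let
$\Lambda_j$ be a cutoff that equals $1$ within distance $1/j$ of $(t,x)$ and $0$
beyond distance $2/j$. For large $j$, the function
$\varphi_j=\Lambda_j\varphi+(1-\Lambda_j)g_j$ is a global test function. Choose
$v_j$ attaining the supremum in its viscosity inequality, and pass to a
subsequence along which $v_j\to v$.

For bounded $w$ we have, uniformly in $j$,
\[
\varphi_j(t,x+w)-u(t,x)-D\varphi(t,x)\cdot w\le C|w|^2 .
\]
Also, $\limsup_j\varphi_j(t,x+w_j)\le u(t,x+w)$ whenever $w_j\to w$. Fatou's lemma
gives
\[
\limsup_j\cB\varphi_j(t,x,v_j)\le\int(K-D\varphi\cdot\gamma)\dd\lambda,\qquad
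\limsup_j\cC\varphi_j(t,x,v_j)\le\int K\ell\dd\lambda ,
\]
where both integrals belong to $[-\infty,\infty)$. The terms $\cC\varphi_j$ are
bounded from above. By monotonicity, so are the corresponding values of $f$. The
viscosity inequalities then bound $\cB\varphi_j$ from below. Hence
$K-D\varphi\cdot\gamma$ is integrable. It is also bounded, so
$K\in L^2(\lambda)$. We conclude by the continuity of $f$ and its monotonicity in
$k$. For supersolutions, use the symmetric argument with $v$ fixed.
\end{proof}

\begin{remark}\label{r:strip}
Let $u$ be a continuous subsolution and $\varphi\in C^{1,2}$. Suppose that
$u-\varphi$ is positive somewhere in $[t_0,s]\times\R^n$, but is nonpositive at
$t=s$ and for large $|x|$. Then the inequality of Definition~\ref{d:visc} holds
for $\varphi$ at some point of $(t_0,s)\times\R^n$ where $u>\varphi$.

To see this, take a positive maximum of $u-\varphi-\eps/(t-t_0)$ for small
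$\eps$. The test function can be modified away from the contact time so that the
maximum becomes global. The added term has negative time derivative and can be
dropped. The symmetric statement holds for supersolutions.
\end{remark}

\begin{theorem}[Comparison theorem]\label{t:comp}
Let Assumption~\ref{ass} hold. Let $u_1$ be a subsolution and $u_2$ a
supersolution of \eqref{hjb}, with $u_1\le M\br x^p$ and $u_2\ge-M\br x^p$ for
some $M$. If $u_1(T,\cdot)\le u_2(T,\cdot)$, then $u_1\le u_2$ on
$[0,T]\times\R^n$.
\end{theorem}

\begin{proof}
\emph{Step 1: a strict supersolution.} The barrier of Lemma~\ref{l:barrier} is a
supersolution, and its negative is a subsolution. Replace $u_2$ by its minimum
with the former and $u_1$ by its maximum with the latter. After enlarging $M$, we
have $|u_1|,|u_2|\le M\br x^p$.

Take $\Psi$ from Lemma~\ref{l:key} and put $w=u_2+\Psi(t,x,u_2)$. Since $\delta$
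and $x_0$ are arbitrary, it suffices to prove that $u_1\le w$. This holds for
$t=T$, and for $|x|\ge R-1$ if $R$ is large.

If $\varphi$ touches $w$ locally from below, then
$\varphi_0=(\mathrm{id}+\Phi)^{-1}(\varphi-\psi)$ touches $u_2$ from below. In the
notation of Lemma~\ref{l:key}, the chain rule gives
\[
\cL[\varphi,w]=(1+\theta)\cL[\varphi_0,u_2]-J+\cL\psi .
\]
Denote the increments of $w$ by $K'$, and write $q'=(z',k')=\cQ[\varphi,w]$.
Lemmas~\ref{l:point} and \ref{l:key} show that, at contact points with $t<T$ and
$|x|\le R$,
\begin{equation}\label{strict}
\cL[\varphi,w]+f(t,x,w,q',v)\le-c_R(1+|z'|^2+\|K'\|^2)
\qquad\text{for all }v\in U.
\end{equation}

\emph{Step 2: doubling the variables.} Suppose that $N=\max(u_1-w)>0$. The compact
set $\mathcal K=[0,T]\times\{|x|\le(1+L)\br R\}$ contains every jump from
$\{|x|\le R\}$. For $\xi=(t,x)$, put $|\xi|_*^2=t^2/\tau+|x|^2/\eps$. Let
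$\bar\xi=(\bar t,\bar x)$ and $\bar\xi'=(\bar t',\bar x')$ maximize
\begin{equation}\label{double}
u_1(\xi)-w(\xi')-\tfrac12|\xi-\xi'|_*^2\qquad\text{on }\mathcal K\times\mathcal K .
\end{equation}
We have $|\bar t-\bar t'|\le C\sqrt\tau$. Choose $\tau=\tau(\eps)\le\eps$ so small
that, over such time differences, $b$, $\sigma$ and $\gamma$ vary by at most
$\eps$, uniformly on $\mathcal K\times U$. The variation of $\gamma$ is measured
in $L^2(\lambda)$.

As $\eps\to0$, semicontinuity shows that $|\bar\xi-\bar\xi'|_*\to0$ and that all
limit points maximize $u_1-w$. Thus, for small $\eps$,
\[
\bar t,\bar t'<T,\qquad |\bar x|,|\bar x'|<R,\qquad
u_1(\bar\xi)-w(\bar\xi')\ge N .
\]

\emph{Step 3: jets with uniform quadratic bounds.} Fix such an $\eps$. As in the
nonlocal maximum principles of \cite{JK,BI}, we regularize. For
$\eta\in\R^{1+n}$, let
\[
\hat u(\eta)=\max_{\xi\in\mathcal K}\{u_1(\xi)-\tfrac32|\xi-\eta|_*^2\},\qquad
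\hat w(\eta)=\min_{\xi\in\mathcal K}\{w(\xi)+\tfrac32|\xi-\eta|_*^2\}.
\]
The function $\hat u(\eta)-\hat w(\eta')-\frac32|\eta-\eta'|_*^2$ has the same
maximum value as \eqref{double}. It is attained at
$\bar\eta=(2\bar\xi+\bar\xi')/3$ and $\bar\eta'=(\bar\xi+2\bar\xi')/3$.

By the theorem on sums \cite[Theorem~3.2]{CIL}, there are second-order superjets
of $\hat u$ at points $\eta_j\to\bar\eta$ and subjets of $\hat w$ at points
$\eta_j'\to\bar\eta'$ with the following properties. Their gradients
$(a_j,\pi_j)$ and $(a_j',\pi_j')$ both converge to
$((\bar t-\bar t')/\tau,(\bar x-\bar x')/\eps)$. Their spatial Hessians converge to
matrices $H,H'$ such that
\begin{equation}\label{matrix}
Hy\cdot y-H'y'\cdot y'\le\frac9\eps|y-y'|^2\qquad(y,y'\in\R^n).
\end{equation}

Let $\xi_j=(t_j,x_j)$ attain the maximum defining $\hat u(\eta_j)$. The gradient
of $\eta\mapsto-\frac32|\xi_j-\eta|_*^2$ at $\eta_j$ must equal $(a_j,\pi_j)$.
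Hence $\xi_j\to\bar\xi$, and $u_1(\xi_j)\to u_1(\bar\xi)$ by the continuity of
$\hat u$. For $\xi\in\mathcal K$ we have
\[
u_1(\xi)\le\hat u(\eta_j+\xi-\xi_j)+\tfrac32|\xi_j-\eta_j|_*^2,\qquad
u_1(\xi)\le\hat u(\eta_j)+\tfrac32|\xi-\eta_j|_*^2,
\]
with equality at $\xi_j$. The first inequality shows that the $j$th jet is a
superjet of $u_1$ at $\xi_j$. The second gives
\begin{equation}\label{quad}
u_1(t_j,x_j+y)-u_1(\xi_j)-\pi_j\cdot y\le\frac3{2\eps}|y|^2
\qquad\text{if }(t_j,x_j+y)\in\mathcal K .
\end{equation}
In the same way we obtain points $\xi_j'=(t_j',x_j')\to\bar\xi'$ at which the
symmetric statements hold for $w$.

\emph{Step 4: the nonlocal terms.} Apply Lemma~\ref{l:point} to $u_1$ at $\xi_j$,
and use the resulting control $v_j$ in \eqref{strict} at $\xi_j'$. Unprimed
quantities refer to $(u_1,\xi_j,v_j)$, and primed ones to $(w,\xi_j',v_j)$. Put
\[
r_j=(K_j-\pi_j\cdot\gamma_j)-(K_j'-\pi_j'\cdot\gamma_j').
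\]
By \eqref{quad} and its counterpart, $r_j\le C_\eps(1\wedge|e|^2)$. Since
$(\xi_j,\xi_j')$ is a maximizing sequence for \eqref{double}, we also have
$r_j\le|\gamma_j-\gamma_j'|^2/(2\eps)+o_j(1)$, uniformly in $e$. Dominated
convergence gives
\[
\int r_j^+\dd\lambda\le\frac{\|\gamma_j-\gamma_j'\|^2}{2\eps}+o_j(1).
\]

Choose $j=j(\eps)$ so large that all errors which vanish with $j$ are at most
$\eps$, and drop the index. From now on $o(1)$ refers to $\eps\to0$. We have
\[
|b-b'|+|\sigma-\sigma'|+\|\gamma-\gamma'\|\le C(|\bar x-\bar x'|+\eps),\qquad
(|\bar x-\bar x'|+\eps)^2/\eps\to0 .
\]
Together with \eqref{matrix}, this shows that the $\cL$-term of $u_1$ exceeds that
of $w$ by at most $o(1)$. It also gives $|z-z'|=o(1)$. Moreover,
\[
k-k'=\int(r+\pi\cdot\gamma-\pi'\cdot\gamma')\,\ell(t,\cdot)\dd\lambda
+\int K'\bigl(\ell(t,\cdot)-\ell(t',\cdot)\bigr)\dd\lambda .
\]
The first integral is at most $o(1)$. In the second, $K'$ is uniformly bounded,
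and $\ell(t,\cdot)-\ell(t',\cdot)\to0$ in $L^{\nu/(\nu-1)}(\lambda)$. By H\"older's
inequality,
\[
((k-k')^+)^\nu\le o(1)(1+\|K'\|^2).
\]

\emph{Step 5: conclusion.} Put $\Sigma=1+|z'|^2+\|K'\|^2$. By Lemma~\ref{l:jump},
$1+\cE(q')\le C\Sigma$. Subtract the two viscosity inequalities. Since
$u_1(\xi)>w(\xi')$, monotonicity gives
\[
c_R\Sigma\le o(1)+f(\xi,w(\xi'),z,k\vee k',v)-f(\xi',w(\xi'),z',k',v).
\]
By \eqref{local} and (H4), the right-hand side is at most $(Ca+o(1))\Sigma$ for
each fixed $a>0$. This is a contradiction when $Ca<c_R$.
\end{proof}

\section{The value function and dynamic programming}\label{s:value}

\begin{theorem}[Characterization of the value function]\label{t:value}
Let Assumption~\ref{ass} hold. Then \eqref{hjb} has exactly one viscosity
solution $u$ such that $u/\br x^p$ is bounded. For every $(t,x)$,
\begin{equation}\label{value}
u(t,x)=\esssup_{v\in\cU_{t,T}}Y_t^{t,x,v}\qquad\text{a.s.}
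\end{equation}
\end{theorem}

\begin{proof}
Uniqueness follows from Theorem~\ref{t:comp}.

\emph{Step 1: existence.} We use half-relaxed limits \cite[Section~6]{CIL}. Let
$\overline u(t,x)$ and $\underline u(t,x)$ be the upper and lower limits of
$u^{ij}(t',x')$ as $i,j\to\infty$ and $(t',x')\to(t,x)$. By \eqref{apriori}, they
lie between $-\Xi$ and $\Xi$.

Let $\varphi$ touch $\overline u$ globally from above at $(t_0,x_0)$, with
$t_0<T$. Add $\eps(|t-t_0|^2+|x-x_0|^{2l})$ to $\varphi$, where $l$ is an integer
with $2l>p$. Along a subsequence, the differences between $u^{ij}$ and the new test
function have global maxima at points converging to $(t_0,x_0)$. The values of
$u^{ij}$ at these points converge to $\overline u(t_0,x_0)$. Pass to the limit in
the viscosity inequalities, using the locally uniform convergence of $f^{ij}$, and
then let $\eps\to0$. This shows that $\overline u$ is a subsolution. Likewise,
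$\underline u$ is a supersolution.

For the terminal values, let $\varphi(x)$ be smooth, with $\varphi>h$ everywhere
and $\varphi>\Xi(0,\cdot)$ outside a ball. Then $h^{ij}\le\varphi$ for large $i,j$.
On that ball, $\cA\varphi+\cB\varphi+f^{ij}(t,x,u^{ij},\cQ\varphi,v)<C$, with $C$
independent of $i,j$. Remark~\ref{r:strip} gives $u^{ij}\le\varphi+C(T-t)$. Varying
$\varphi$, we get $\overline u(T,\cdot)\le h$. Symmetrically,
$\underline u(T,\cdot)\ge h$.

Theorem~\ref{t:comp} now gives $\overline u\le\underline u$. Hence $u^{ij}$
converges locally uniformly to a viscosity solution $u$. By (L3) and
Theorem~\ref{t:bsde},
\begin{equation}\label{upper}
Y_t^{t,\xi,v}\le u(t,\xi),\qquad\text{with equality if $U$ is a singleton.}
\end{equation}

\emph{Step 2: attainable costs.} Let $\cV$ be the set of continuous functions $w$
with the following property: for each initial condition $(t,\xi)$ there is
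$v\in\cU_{t,T}$ such that $Y_t^{t,\xi,v}=w(t,\xi)$. Every $w\in\cV$ satisfies
$|w|\le\Xi$ and $w(T,\cdot)=h$. By \eqref{upper}, $\cV$ contains the solution
associated with any constant control. It is stable under finite maxima, because two
controls can be pasted on the $\cF_t$-event $\{w_1(t,\xi)\ge w_2(t,\xi)\}$.

For $w\in\cV$, $s\le T$ and $v_0\in U$, define $w^{s,v_0}$ as follows. On $[s,T]$
it equals $w$. On $[0,s]$ it is the solution from Step~1 with control set
$\{v_0\}$, horizon $s$ and terminal value $w(s,\cdot)$. Then $w^{s,v_0}\in\cV$.
Indeed, for $t<s$ we use $v_0$ up to time $s$, and afterwards a control that
attains $w(s,X_s)$. The two BSDE solutions concatenate, and \eqref{upper} applies
on $[t,s]$.

Let $V=\sup_{w\in\cV}w$. This function is lower semicontinuous, and $V(t,x)$ is at
most the right-hand side of \eqref{value}. In view of \eqref{upper} and
Theorem~\ref{t:comp}, it remains to prove that $V$ is a supersolution.

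\emph{Step 3: the supersolution property.} Otherwise there are a test function
$\varphi\le V$, with equality at a point $(t_0,x_0)$ where $t_0<T$, and a control
$v_0\in U$, such that
\[
H(x):=\bigl[\cL\varphi+f(\cdot,\cdot,\varphi,\cQ\varphi,v_0)\bigr](t_0,x)
\]
satisfies $H(x_0)=3\eta>0$. In this step all operators use the control $v_0$. Lower
$\varphi$ beyond the reach of the jumps from $x_0$, so that $\varphi\le-\Xi-1$
outside a closed ball $B$. Choose $C$ such that $H(x)+C|x-x_0|^2\ge2\eta$ on $B$.

For small $\tau>0$, put $s=t_0+\tau$. By compactness and stability under maxima,
there is $w\in\cV$ with $w(s,\cdot)\ge\varphi(s,\cdot)-\tau^2$ on $\R^n$. Define
\[
\varphi_\tau=\varphi-\tau^2+(s-t)(\eta-C|x-x_0|^2).
\]
As $\tau\to0$, the expression
$\cL\varphi_\tau+f(t,x,\varphi_\tau,\cQ\varphi_\tau,v_0)$ converges to
$H(x)-\eta+C|x-x_0|^2\ge\eta$, uniformly on $[t_0,s]\times B$. So it is positive
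there for small $\tau$.

We have $w^{s,v_0}\ge\varphi_\tau$ at $t=s$ and, if $\eta\tau\le1$, for $x\notin B$.
Remark~\ref{r:strip} and monotonicity in $y$ therefore give
$w^{s,v_0}\ge\varphi_\tau$ on $[t_0,s]\times\R^n$. Hence
\[
V(t_0,x_0)\ge\varphi(t_0,x_0)+\eta\tau-\tau^2,
\]
which is impossible for $\tau<\eta$.
\end{proof}

\begin{remark}[Dynamic programming principle]
For $t\le s\le T$, let $G^{t,x,v}_{t,s}[u(s,X_s)]$ be the value at time $t$ of the
BSDE on $[t,s]$ with terminal value $u(s,X_s)$. Applying Theorem~\ref{t:value} with
horizon $s$ gives
$u(t,x)=\esssup_{v\in\cU_{t,s}}G^{t,x,v}_{t,s}[u(s,X_s)]$.
\end{remark}

\section{Uniqueness of viscosity solutions}\label{s:unique}

Following \cite{WZ}, let $\Gamma$ be the class of continuous functions bounded in
absolute value by $A\exp\{A[\log(1+|x|^2)+1]^2\}$ for some $A>0$.

\begin{theorem}[Larger growth classes]\label{t:classes}
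Let Assumption~\ref{ass} hold, and suppose that
$|f(t,x,0,q,v)|\le L(\br x^p+|q|)$. Then the value function is the only viscosity
solution of polynomial growth. If in addition $|\gamma|\le M_\gamma(1\wedge|e|)$
for a constant $M_\gamma$, it is the only viscosity solution in $\Gamma$.
\end{theorem}

\begin{proof}
Let $u$ be a solution in the class considered. For large $\beta$, the function
$\Xi_0=Le^{\beta(T-t)}\br x^p$ satisfies $\cL\Xi_0+L(\br x^p+|\cQ\Xi_0|)<0$. By
Theorem~\ref{t:value}, it suffices to show that $|u|\le\Xi_0$.

Suppose that $|u(s,\cdot)|\le\Xi_0(s,\cdot)$, as is the case for $s=T$. Suppose also
that a smooth function $\Xi_1>0$ on $[t_0,s]\times\R^n$ satisfies
\[
\cL\Xi_1+L|\cQ\Xi_1|\le0,\qquad u/\Xi_1\to0\quad\text{uniformly as }|x|\to\infty .
\]
Since $f(t,x,y,q,v)\le L(\br x^p+|q|)$ for $y\ge0$, Remark~\ref{r:strip} gives
$u\le\Xi_0+\eps\Xi_1$ on this strip. The lower bound is symmetric. Letting
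$\eps\to0$, we obtain $|u|\le\Xi_0$ there.

If $u$ has polynomial growth, take $\Xi_1=e^{\beta'(T-t)}\br x^a$ on $[0,T]$, with
first $a$ and then $\beta'$ large.

If $u\in\Gamma$, use the reference function of \cite[Lemma~3.8]{BBP},
\[
\Xi_1=\exp\bigl\{(a+\beta'(s-t))\,l(x)^2\bigr\},\qquad l=1+\log\br x,\qquad a>4A,
\]
for $(s-a/\beta')^+\le t\le s$. There $|D^j\Xi_1|\le Cl^j\br x^{-j}\Xi_1$ for
$j=1,2$, with $C$ independent of $\beta'$. Since $l^2$ is Lipschitz, bounded shifts
of $x$ change $\Xi_1$ by a bounded factor. Hence
$\cL\Xi_1+L|\cQ\Xi_1|\le(C-\beta')l^2\Xi_1$, and we take $\beta'=C$. Finitely many
such strips cover $[0,T]$.
\end{proof}

By Remark~\ref{r:WZ}, Theorems~\ref{t:value} and \ref{t:classes} contain
\cite[Theorems~4.9 and 5.4]{WZ}. In the setting of that paper, they also
characterize the value function among solutions of polynomial growth without the
additional jump bound (A8) imposed there.

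We finish by showing that \eqref{osgood} cannot be weakened in case (a).

\begin{theorem}[Necessity of Osgood's condition]\label{t:sharp}
Let $\rho$ be a concave modulus as in Section~\ref{s:pre}, with
$\int_0^1\dd r/\rho(r)<\infty$. Then there are data satisfying
\textup{(H1)--(H4)}, with $p=m=0$, $\alpha\equiv1$ and $\varpi$ linear, for which
\eqref{hjb} has two distinct bounded classical solutions with the same smooth
terminal value. One can take $n=d=2$, no control, no jumps, $b=0$, and $\sigma$
smooth and bounded with bounded derivatives.
\end{theorem}

\begin{proof}
\emph{Step 1: a bounded solution with large gradient.} Take $T=1$, $b=0$,
$\gamma=0$, $\ell=0$, and
\[
\Theta(t,x_2)=(2-t)^{-1/2}\exp\Bigl(-\frac{x_2^2}{2(2-t)}\Bigr),\qquad
\sigma=\operatorname{diag}(\partial_2\Theta,1).
\]
Then $\cL=\partial_t+\frac12((\partial_2\Theta)^2\partial_{11}+\partial_{22})$. We
have $\cL\Theta=0$, and $(x_1,y)\mapsto\arctan(x_1/y)$ is harmonic for $y>0$.
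Therefore $u=\arctan(x_1/\Theta)$ satisfies
\[
\cL u=0,\qquad
Z:=\sigma Du=-\frac{x_2\cos u}{2-t}\,(\cos u,-\sin u).
\]
Set $h=u(1,\cdot)$.

\emph{Step 2: two auxiliary functions.} Let $F=0$ on $(-\infty,0]$. On
$(0,\infty)$, let $F'$ be the inverse of $r\mapsto\int_0^r\dd r'/\rho(r')$. Then
$F\in C^2(\R)$, $F''=\rho(F')$, and $F>0$ on $(0,\infty)$.

For $r\ge1$, put $s_0(r)=\inf\{s:\rho(s)\ge r^{-2}\}$. This function is positive,
continuous and nonincreasing, and $s_0(r)\le r^{-2}$. By Fubini's theorem,
\[
\int_1^\infty rs_0(r)\dd r
=\int_0^1\!\!\int_1^\infty r\,\mathbf 1_{\{r^2<1/\rho(s)\}}\dd r\dd s
\le\int_0^1\frac{\dd s}{2\rho(s)}<\infty .
\]
For $r>2$, define
\[
s_1(r)=\int_{r-1}^rs_0(r')\dd r',\qquad g(r)=c\int_r^\infty r's_1(r')\dd r',
\]
where $c$ is chosen so that $g(3)=1$. Then $g$ is $C^2$ and decreases to zero, $g''$
is bounded, and $r^2\rho(s_1(r))\ge1$.

\emph{Step 3: the difference of the two solutions.} For $x_2>2$, put
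\[
\phi=1-t-g(x_2)-F(|u|)/F(1),\qquad w=F(\phi).
\]
On $\{\phi>0\}$ we have $x_2>3$, $|u|<1$ and $\phi<1$. Extending $w$ by zero thus
gives a bounded $C^2$ function with $w(1,\cdot)=0$. For $t<1$, it is positive at
$x_1=0$ when $x_2$ is large.

On $\{\phi>0\}$, both $|Z|$ and $|Z_1|$ are comparable to $x_2$, and
\[
\sigma D\phi=-\sgn(u)\frac{F'(|u|)}{F(1)}Z+\bigl(0,\,cx_2s_1(x_2)\bigr).
\]
Put $a=|\sigma D\phi|/x_2$, which is bounded. The first component shows that
$F'(|u|)\le Ca$. The second then shows that $s_1(x_2)\le Ca$. Consequently,
\[
|\cL\phi|=\Bigl|1+\tfrac12g''+\frac{\rho(F'(|u|))|Z|^2}{2F(1)}\Bigr|
\le Cx_2^2\bigl[\rho(s_1(x_2))+\rho(F'(|u|))\bigr]\le Cx_2^2\rho(a).
\]
For bounded $r\ge0$ we have $r\rho(r')\le C\rho(rr')$. It follows that
\[
|\cL w|=\bigl|F'(\phi)\cL\phi+\tfrac12\rho(F'(\phi))a^2x_2^2\bigr|
\le Cx_2^2\rho\bigl(F'(\phi)a\bigr).
\]
Put $\Sigma=1+|Z|$. Since $|\sigma Dw|=F'(\phi)ax_2$, we obtain
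\begin{equation}\label{w}
|\sigma Dw|\le C\Sigma,\qquad |\cL w|\le C_*\Sigma^2\rho(|\sigma Dw|/\Sigma).
\end{equation}
These inequalities hold everywhere, because the left-hand sides vanish outside
$\{\phi>0\}$. By concavity, the second one is preserved when $w$ is multiplied by a
constant in $(0,1]$. We may therefore assume that $|\sigma Dw|\le\Sigma/4$.

\emph{Step 4: the generator.} Let $\vartheta(r)=(r\wedge(\frac12-r))^+$, and define
\[
N(t,x,z)=C_*\Sigma^2\rho\bigl(\vartheta(|z-Z|/\Sigma)\bigr),\qquad
f(t,x,z)=(-N)\vee\bigl((-\cL w)\wedge N\bigr).
\]
The function $f$ is continuous and vanishes at $z=Z$. By \eqref{w}, it equals
$-\cL w$ at $z=Z+\sigma Dw$. Hence $u$ and $u+w$ are distinct bounded classical
solutions with terminal value $h$.

It remains to check the assumptions. If $N(t,x,z)\ne0$, then $|z-Z|<\Sigma/2$, so
$\Sigma\le2(1+|z|)$. Thus $f(t,x,0)$ is bounded. Locally in $x$, the function $f$ has
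bounded support in $z$, which gives (H4). Finally, let $S=1+|z|+|z'|$. If
$N(t,x,z)\ne N(t,x,z')$, then $\Sigma\le2S$. In all cases, therefore,
\[
|f(t,x,z)-f(t,x,z')|\le|N(t,x,z)-N(t,x,z')|\le4C_*S^2\rho(|z-z'|/S).
\]
Here we used the subadditivity of $\rho$ and the monotonicity of
$\Sigma\mapsto\Sigma^2\rho(r/\Sigma)$. This proves (H3) with $\varpi(r)=4C_*r$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{BBP} G.~Barles, R.~Buckdahn, E.~Pardoux, Backward stochastic differential
equations and integral-partial differential equations, Stochastics Stochastics
Rep. 60 (1997) 57--83.

\bibitem{BB} G.~Barles, J.~Busca, Existence and comparison results for fully
nonlinear degenerate elliptic equations without zeroth-order term, Comm. Partial
Differential Equations 26 (2001) 2323--2337.

\bibitem{BI} G.~Barles, C.~Imbert, Second-order elliptic integro-differential
equations: viscosity solutions' theory revisited, Ann. Inst. H. Poincar\'e Anal.
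Non Lin\'eaire 25 (2008) 567--585.

\bibitem{BM} G.~Barles, F.~Murat, Uniqueness and the maximum principle for
quasilinear elliptic equations with quadratic growth conditions, Arch. Rational
Mech. Anal. 133 (1995) 77--101.

\bibitem{BS} E.~Bayraktar, M.~S\^{\i}rbu, Stochastic Perron's method for
Hamilton--Jacobi--Bellman equations, SIAM J. Control Optim. 51 (2013) 4274--4294.

\bibitem{BH06} P.~Briand, Y.~Hu, BSDE with quadratic growth and unbounded terminal
value, Probab. Theory Related Fields 136 (2006) 604--618.

\bibitem{BH08} P.~Briand, Y.~Hu, Quadratic BSDEs with convex generators and
unbounded terminal conditions, Probab. Theory Related Fields 141 (2008) 543--567.

\bibitem{BR} P.~Briand, A.~Richou, On the uniqueness of solutions to quadratic
BSDEs with non-convex generators, arXiv:1801.00157.

\bibitem{CS} L.~Caffarelli, L.~Silvestre, Regularity theory for fully nonlinear
integro-differential equations, Comm. Pure Appl. Math. 62 (2009) 597--638.

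\bibitem{CIL} M.~G.~Crandall, H.~Ishii, P.-L.~Lions, User's guide to viscosity
solutions of second order partial differential equations, Bull. Amer. Math. Soc. 27
(1992) 1--67.

\bibitem{DL} F.~Da~Lio, O.~Ley, Uniqueness results for convex Hamilton--Jacobi
equations under $p>1$ growth conditions on data, arXiv:0810.1435.

\bibitem{FHT} S.~Fan, Y.~Hu, S.~Tang, 1D nonlinear backward stochastic differential
equations: a unified theory and applications, arXiv:2309.06233.

\bibitem{HSW} S.~Hamad\`ene, H.~Shi, Z.~Wu, Viscosity solutions of systems of
second-order integral-partial differential equations with nonlinear jump terms
without monotonicity conditions under infinite L\'evy measures, arXiv:2611.40764.

\bibitem{JK} E.~R.~Jakobsen, K.~H.~Karlsen, A ``maximum principle for
semicontinuous functions'' applicable to integro-partial differential equations,
NoDEA 13 (2006) 137--165.

\bibitem{Jia} G.~Jia, A uniqueness theorem for the solution of backward stochastic
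differential equations, C. R. Math. Acad. Sci. Paris 346 (2008) 439--444.

\bibitem{KPZ} N.~Kazi-Tani, D.~Possama\"{\i}, C.~Zhou, Quadratic BSDEs with jumps:
a fixed-point approach, arXiv:1208.5581.

\bibitem{Kob} M.~Kobylanski, Backward stochastic differential equations and partial
differential equations with quadratic growth, Ann. Probab. 28 (2000) 558--602.

\bibitem{LSM} J.-P.~Lepeltier, J.~San~Mart\'{\i}n, Backward stochastic differential
equations with continuous coefficient, Statist. Probab. Lett. 32 (1997) 425--430.

\bibitem{LP} J.~Li, S.~Peng, Stochastic optimization theory of backward stochastic
differential equations with jumps and viscosity solutions of
Hamilton--Jacobi--Bellman equations, Nonlinear Anal. 70 (2009) 1776--1796.

\bibitem{LWW} S.~Luo, Q.~Wei, Y.~Wen, Infinite-horizon stochastic recursive
differential games with jumps: nonautonomous coefficients and nonzero terminal
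values, arXiv:2611.04143.

\bibitem{Papi} M.~Papi, A generalized Osgood condition for viscosity solutions to
fully nonlinear parabolic degenerate equations, Adv. Differential Equations 7
(2002) 1125--1151.

\bibitem{PZ} J.~Pu, Q.~Zhang, Dynamic programming principle and associated
Hamilton--Jacobi--Bellman equation for stochastic recursive control problem with
non-Lipschitz aggregator, ESAIM Control Optim. Calc. Var. 24 (2018) 355--376.

\bibitem{WZF} Y.~Wang, Y.~Zhang, S.~Fan, On the uniqueness of solutions to
quadratic BSDEs with non-convex generators and unbounded terminal conditions: the
certain exponential moment case, arXiv:2409.13463.

\bibitem{WZ} Z.~Wu, Q.~Zhang, Viscosity solutions of Hamilton--Jacobi--Bellman
integro-differential equations with non-Lipschitz running costs, arXiv:2611.31830.

\bibitem{ZDP} Y.~Zhuo, Y.~Dong, J.~Pu, Dynamic programming principle and viscosity
solutions of Hamilton--Jacobi--Bellman equations for stochastic recursive control
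problem with non-Lipschitz generator, Appl. Math. Optim. 82 (2020) 851--887.

\end{thebibliography}
\end{document}
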